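\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ys}{\mathbf{y}^*}
\newcommand{\yt}{\tilde{\mathbf{y}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\MAE}{\mathsf{MAE}}
\newcommand{\CE}{\mathsf{CE}}

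\title{Loss Outcome Indistinguishability without Recalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Hu, Kim, Reingold and Wieder showed that calibration and multiaccuracy together imply loss outcome indistinguishability, and hence omniprediction. They also showed that both conditions can be met with $O(1/\sigma^2)$ calls to a weak agnostic learner of advantage $\sigma$. We give a short, self-contained proof of this theorem with all of its quantitative guarantees.

The saving is in the construction of the predictor. Our algorithm has one update rule, never recalibrates, and never estimates a conditional expectation. Its analysis consists of one expansion of a square, one application of Hoeffding's inequality, and one rounding at the end. At error $\alpha$ and under the original hypotheses, the number of examples used outside the weak learner drops from $\tilde O(\alpha^{-10})$ to $O(\alpha^{-6})$.
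\end{abstract}

\section{Introduction}

A model trained for one loss function may be of little use for another. An \emph{omnipredictor} \cite{omni} avoids this problem. It is a single function $p:\X\to[0,1]$ such that, for every loss $\ell$ in a family $\mL$, acting as though $p$ gave the true label probabilities is nearly as good as using the best hypothesis in a class $\mH$. Writing $k_\ell(v)$ for the best action when the label is $1$ with probability $v$, the requirement is
\[
\E[\ell(\ys,k_\ell(p(\x)))]\le \E[\ell(\ys,h(\x))]+\eps
\qquad\text{for all }\ell\in\mL,\ h\in\mH .
\]

Gopalan, Hu, Kim, Reingold and Wieder \cite{lossOI} obtained omnipredictors from a stronger property, \emph{loss outcome indistinguishability} (loss OI), which builds on \cite{oi}. Their result has two halves.

\begin{maintheorem}[\cite{lossOI}, informal]\leavevmode
\begin{enumerate}
\item A calibrated predictor that is multiaccurate for a class derived from $\mL$ and $\mH$ is loss OI, and hence an omnipredictor. For the losses of generalized linear models (GLMs) over a base class $\mC$, the derived class can be taken to be $\mC$ itself.
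\item Given a $(\rho,\sigma)$-weak learner for $\mC$ with $\rho\le\alpha-\alpha^2/32$, one can learn an $\alpha$-calibrated, $(\mC,\alpha)$-multiaccurate predictor whose values are multiples of $\alpha^2/32$. This takes $O(1/\alpha^2)$ rounds of calibration and $O(1/\sigma^2)$ calls to the weak learner.
\end{enumerate}
\end{maintheorem}

In the arXiv numbering of \cite{lossOI}, the first half is Lemma 4.4, Proposition 4.5 and Theorems 4.9 and 5.3. The second half is Theorem 7.7. Nearly all of the technical work lies in the second half, which rests on four lemmas and a corollary.

\subsection{Our Contributions}

We prove both halves from the definitions. The only outside result they use is Hoeffding's inequality.

\paragraph{Calibrated multiaccuracy from one update rule.}
The original algorithm repeatedly replaces its predictor by an estimate of the mean label in each bucket of predictions. We remove this step. With it go the lemma on the gain from recalibration, the perturbation bounds for squared loss, and the estimation of bucket means with its separate treatment of light buckets. The resulting Theorem~\ref{thm:alg} is somewhat stronger than the original: it allows any grid width up to $\alpha/4$, has an explicit failure probability, and uses fewer examples.

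\paragraph{Loss OI from one identity.}
We derive the first half from a single identity. For GLMs it gives the loss OI error exactly, and it also yields the Pythagorean characterization of \cite{lossOI}.

\paragraph{Perspective.}
The first half already had a short proof, and we claim no new idea for it. Our contribution is the proof of the second half, which is simpler than any complete proof of that statement known to us. Its ingredients have precedents, the closest being an observation of Dwork and Tankala \cite{DT25} about the existence of calibrated simulators. We show that these ingredients suffice for the full learning theorem.

\paragraph{Structure of this manuscript:}
Section~\ref{sec:overview} explains the argument and its relation to earlier work, and Section~\ref{sec:prelims} fixes definitions. Sections~\ref{sec:oi} and~\ref{sec:alg} prove the two halves and can be read independently.

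\section{Technical Overview}
\label{sec:overview}

Both halves concern the correlation of a test $f:\X\to\R$ with the residual of a predictor $p$:
\[
A_p(f)=\E[f(\x)(\ys-p(\x))].
\]

\subsection{Loss OI from small correlations}

A function of a binary label is affine in that label. So when true labels are replaced by labels drawn from $p$, any expected loss changes by $A_p(f)$, where $f$ is the slope. If the action comes from a hypothesis, multiaccuracy controls this term. If it comes from $p$, calibration does.

\subsection{Small correlations without recalibration}

If $|f|\le1$ and $A_p(f)\ge\gamma>0$, then adding $\gamma f$ to $p$ lowers the squared loss by at least $\gamma^2$. In \cite{lossOI} this step enforces multiaccuracy, while calibration is enforced by rounding $p$ to a grid of width $\delta$ and overwriting each bucket with its estimated mean label. The rounding error and the estimation error then enter the squared loss, where they must be paid for out of a gain of order $\alpha^2$. Most of the original proof is devoted to this accounting.

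We use the rounded predictor only to name the buckets. We sum the residuals of a sample within each bucket, and move the \emph{unrounded} predictor up or down by $\alpha/4$ according to the sign of the sum. This is again a step of the form $p+\gamma f$, so it needs no separate progress lemma. The sums are never divided by bucket sizes, so light and empty buckets need no attention. The rounding error is paid once, when the algorithm returns.

Two choices preserve the original bounds when $\sigma$ is much smaller than $\alpha$. Each kind of test has its own step size, and a calibration sample is drawn only when the weak learner finds nothing.

\subsection{Related Work and Discussion}

The squared-loss potential argument is that of \cite{TTV09,HKRR18}. It was applied to tests that depend on the current prediction in \cite{oi,GKSZ22}, and the formulation of calibration through weight functions follows \cite{GKSZ22}. The calibrated multiaccuracy algorithm of \cite{lossOI} was extended to vectors of statistics in \cite{GORSS24}.

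Dwork and Tankala \cite[Theorem 2.2]{DT25} give a calibrated regularity lemma. In their Section 3.1 they also observe that a simulator which fools weighted calibration tests of its own values becomes calibrated upon rounding. This is the principle we use. These are existence statements about circuits, with no sampling and no weak learner. Globus-Harris and Livni Navon \cite{GL26} likewise round only the final predictor, in a multicalibration algorithm whose squared-loss oracle receives the previous prediction as a feature. Okoroafor, Kleinberg and Kim \cite{OKK25} audit with threshold weights, and Hu and Vadhan \cite{HV25} also work with restricted weights. Threshold calibration suffices for omniprediction, but is weaker than the calibration in the Main Theorem.

A different line of work studies sample complexity for an explicit finite family of tests \cite{GT25,NR26,LNR26}. In particular, Lu, Noarov and Roth \cite{LNR26} learn a real-valued score against sign tests and then coarsen it. Their rates are optimal up to logarithmic factors, which ours are not. These constructions either output randomized predictors or add a derandomization argument.

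For the first half, direct proofs that calibration and multiaccuracy give omniprediction appear in \cite[Proposition 1]{HTY26} and \cite[Lemma 8.6]{NR26}. Casacuberta et al.\ \cite{CGKRST26} prove a converse for loss OI. Equation~\eqref{eq:exact} below is an exact form of that equivalence for GLMs.

\section{Preliminaries}
\label{sec:prelims}

The definitions are those of \cite{lossOI}. Examples $(\x,\ys)\in\X\times\{0,1\}$ are drawn from a distribution $\mD$, and $p^*(x)=\E[\ys\mid\x=x]$. A predictor is a function $p:\X\to[0,1]$. Its simulated label $\yt$ is, given $\x$, a Bernoulli variable with mean $p(\x)$. Functions are measurable, the expectations in the definitions are assumed to be finite, and $\sign(0)=1$.

\paragraph{Multiaccuracy:}
For a class $\mH$ of real-valued functions, let $\MAE(\mH,p)=\sup_{h\in\mH}|A_p(h)|$. The predictor is $(\mH,\alpha)$-multiaccurate if this is at most $\alpha$. Throughout, $\mC$ is a nonempty class of functions $\X\to[-1,1]$ that is closed under negation. The class $\Lin(\mC,B)$ consists of the combinations $\sum_{c\in\mC}w_c c$ with $\sum_c|w_c|\le B$.

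\paragraph{Calibration:}
For a class $\mW$ of weights $w:[0,1]\to\R$, let $\CE(\mW,p)=\sup_{w\in\mW}|A_p(w\circ p)|$. The predictor is $\alpha$-calibrated if
\[
\ECE(p)=\E\bigl|\E[\ys-p(\x)\mid p(\x)]\bigr|\le\alpha .
\]
Conditioning on $p(\x)$ gives
\begin{equation}
\label{eq:ece}
|A_p(w\circ p)|\le\|w\|_\infty\,\ECE(p),
\qquad
\ECE(p)=\max_{s:[0,1]\to\{\pm1\}}A_p(s\circ p),
\end{equation}
where the maximum is attained by the sign of the conditional expectation. A predictor is $\delta$-discrete if all its values are integer multiples of $\delta$.

\paragraph{Losses and indistinguishability:}
A loss is a function $\ell:\{0,1\}\times\R\to\R$. Put $\partial\ell(t)=\ell(1,t)-\ell(0,t)$. The expected loss of action $t$ on a label of mean $v$ is
\begin{equation}
\label{eq:affine}
\ell(v,t)=\ell(0,t)+v\,\partial\ell(t),
\end{equation}
and $k_\ell(v)$ denotes a fixed minimizer over $t$.

\begin{definition}
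Fix a predictor $p$. For a loss $\ell$ and a rule $a:\X\to\R$, let
\[
\Delta_\ell(a)=\E[\ell(\ys,a(\x))]-\E[\ell(\yt,a(\x))].
\]
With each inequality required for all $\ell\in\mL$ and $h\in\mH$, the predictor is
\begin{itemize}
\item $(\mL,\eps)$-decision OI if $|\Delta_\ell(k_\ell\circ p)|\le\eps$;
\item $(\mL,\mH,\eps)$-hypothesis OI if $|\Delta_\ell(h)|\le\eps$;
\item $(\mL,\mH,\eps)$-loss OI if $|\Delta_\ell(k_\ell\circ p)-\Delta_\ell(h)|\le\eps$;
\item an $(\mL,\mH,\eps)$-omnipredictor if $\E[\ell(\ys,k_\ell(p(\x)))]-\E[\ell(\ys,h(\x))]\le\eps$.
\end{itemize}
\end{definition}

\paragraph{Weak agnostic learning:}
Let $0<\sigma\le\rho$. We run a $(\rho,\sigma)$-weak learner $\WL$ for $\mC$ on targets of the form $p^*-p$. It either returns $c\in\mC$ with $A_p(c)\ge\sigma$, or returns $\bot$, in which case $A_p(c)\le\rho$ for every $c\in\mC$. To supply it with examples, draw $(\x,\ys)\sim\mD$ and label $\x$ with a random sign of mean $\ys-p(\x)$. As in \cite{lossOI}, we treat $\WL$ as an oracle that does not err.

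\paragraph{Hoeffding's inequality \cite{Hoe63}:}
The average of $n$ independent $[-1,1]$-valued random variables exceeds its expectation by more than $\eta>0$ with probability at most $e^{-n\eta^2/2}$.

\section{Loss OI from one identity}
\label{sec:oi}

\begin{theorem}[Main Theorem, first half]
\label{thm:oi}
For a predictor $p$, losses $\mL$ and hypotheses $\mH$, let
\[
\eps_1=\CE(\{\partial\ell\circ k_\ell:\ell\in\mL\},p),
\qquad
\eps_2=\MAE(\{\partial\ell\circ h:\ell\in\mL,\ h\in\mH\},p).
\]
These are exactly the least errors with which $p$ is decision OI and hypothesis OI, respectively, and $p$ is $(\mL,\mH,\eps_1+\eps_2)$-loss OI. Every $(\mL,\mH,\eps)$-loss OI predictor is an $(\mL,\mH,\eps)$-omnipredictor.
\end{theorem}

\begin{proof}
By \eqref{eq:affine}, every rule $a$ satisfies
\begin{equation}
\label{eq:identity}
\Delta_\ell(a)=A_p(\partial\ell\circ a).
\end{equation}
Taking $a=k_\ell\circ p$ and $a=h$ gives the two errors, and the triangle inequality gives loss OI. On simulated labels, $k_\ell\circ p$ is optimal at every point. Its expected loss on true labels therefore exceeds that of $h$ by at most $\Delta_\ell(k_\ell\circ p)-\Delta_\ell(h)$.
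\end{proof}

\subsection{Generalized linear models}

Let $\mT$ be the set of continuous nondecreasing functions $g':\R\to\R$ whose range contains $[0,1]$. For $g'\in\mT$, put $g(t)=\int_0^t g'(u)\,du$ and $\ell_g(y,t)=g(t)-yt$, and let $\mL_{\mathrm{GLM}}$ be the set of these losses. By convexity, any solution $t$ of $g'(t)=v$ minimizes $\ell_g(v,t)$. We take the solution of least absolute value and call it $k_g(v)$. The function $k_g$ is increasing on $[0,1]$, hence bounded. Write $\mT^{-1}=\{k_g:g'\in\mT\}$.

\begin{theorem}[Main Theorem, first half for GLMs]
\label{thm:glm}
For every predictor $p$, every $g'\in\mT$ and every $B\ge0$,
\begin{equation}
\label{eq:exact}
\sup_{h\in\Lin(\mC,B)}|\Delta_{\ell_g}(k_g\circ p)-\Delta_{\ell_g}(h)|
=|A_p(k_g\circ p)|+B\cdot\MAE(\mC,p).
\end{equation}
In particular, if $\CE(\mT^{-1},p)\le\alpha_1$ and $p$ is $(\mC,\alpha_2)$-multiaccurate, then $p$ is $(\mL_{\mathrm{GLM}},\Lin(\mC,B),\alpha_1+B\alpha_2)$-loss OI.
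\end{theorem}

\begin{proof}
Since $\partial\ell_g(t)=-t$, Equation~\eqref{eq:identity} turns the difference on the left into $A_p(h)-A_p(k_g\circ p)$. By linearity, the values of $A_p$ on $\Lin(\mC,B)$ are symmetric about $0$ and have supremum $B\cdot\MAE(\mC,p)$.
\end{proof}

The Pythagorean characterization \cite[Theorem 5.5]{lossOI} concerns the same difference. Suppose $g'\in\mT$ is strictly increasing, and let $F(v)=\sup_t(vt-g(t))$ on the range of $g'$. By Legendre duality \cite[Theorem 26.5]{Roc70}, $F'$ is the inverse function of $g'$. The Bregman divergence of $F$ is $D_F(u,v)=F(u)-F(v)-(u-v)F'(v)$.

\begin{corollary}
For such $g'$, a predictor $p$ is $(\{\ell_g\},\mH,\eps)$-loss OI if and only if every $h\in\mH$ satisfies
\[
\bigl|\E[D_F(p^*,p)+D_F(p,g'\circ h)-D_F(p^*,g'\circ h)]\bigr|\le\eps,
\]
where all functions are evaluated at $\x$.
\end{corollary}

\begin{proof}
The values of $F$ cancel, leaving the integrand $(p^*-p)(h-k_g\circ p)$. Its expectation is $A_p(h)-A_p(k_g\circ p)$.
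\end{proof}

\section{An efficient algorithm for calibrated multiaccuracy}
\label{sec:alg}

Fix an error $\alpha\in(0,1]$, a grid width $\delta\in(0,\alpha/4]$ and a failure probability $\beta\in(0,1)$. Let $V$ be the set of multiples of $\delta$ in $[0,1]$, let $\Pi$ clip real values to $[0,1]$, and set
\[
\eta=\frac{\alpha}{4},\qquad
K=\left\lfloor\frac1{\eta^2}\right\rfloor+1,\qquad
n=\left\lceil\frac{2}{\eta^2}\ln\frac{2^{|V|}K}{\beta}\right\rceil .
\]

\begin{algorithm}[ht]
\caption{Calibrated multiaccuracy with one update rule}
\label{alg:main}
\textbf{Input:} Any predictor $p_0$, examples from $\mD$, and a $(\rho,\sigma)$-weak learner $\WL$ for $\mC$.\\
\textbf{Output:} A predictor $q$ with values in $V$.
\begin{algorithmic}
\STATE $p\gets p_0$
\LOOP
  \IF{$\WL(p^*-p)$ returns a hypothesis $c$}
    \STATE $f\gets c$, \quad $\gamma\gets\sigma$
  \ELSE
    \STATE $q\gets\delta\lfloor p/\delta\rfloor$
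    \STATE Draw a fresh batch $(x_1,y_1),\dots,(x_n,y_n)$; abort if $K$ batches were already drawn.
    \STATE $b_v\gets\frac1n\sum_{i:\,q(x_i)=v}(y_i-p(x_i))$ for each $v\in V$
    \STATE \textbf{if} $\sum_v|b_v|\le2\eta$ \textbf{then return} $q$
    \STATE $f\gets\bigl(x\mapsto\sign b_{q(x)}\bigr)$, \quad $\gamma\gets\eta$
  \ENDIF
  \STATE $p\gets\Pi(p+\gamma f)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem, second half]
\label{thm:alg}
Suppose $\rho\le\alpha-\delta$. With probability at least $1-\beta$, Algorithm~\ref{alg:main}
\begin{enumerate}
\item returns a $\delta$-discrete predictor that is $\alpha$-calibrated and $(\mC,\alpha)$-multiaccurate;
\item draws at most $K=O(1/\alpha^2)$ batches;
\item calls $\WL$ at most $1+1/\min(\sigma,\eta)^2=O(1/\sigma^2)$ times.
\end{enumerate}
\end{theorem}

The choice $\delta=\alpha^2/32$ gives the hypothesis and all three conclusions of \cite[Theorem 7.7]{lossOI}, with one batch for each round of calibration.

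\begin{proof}
\emph{Sampling.} Condition on the run up to the moment a batch is drawn. For each $s:V\to\{\pm1\}$, the sum $\sum_v s(v)b_v$ is the average of the $n$ independent variables $s(q(x_i))(y_i-p(x_i))\in[-1,1]$, each of mean $A_p(s\circ q)$. The $2^{|V|}$ choices of $s$ are closed under negation. So by Hoeffding's inequality,
\begin{equation}
\label{eq:good}
\Bigl|\sum_v s(v)b_v-A_p(s\circ q)\Bigr|\le\eta\qquad\text{for all }s:V\to\{\pm1\},
\end{equation}
except with probability $2^{|V|}e^{-n\eta^2/2}\le\beta/K$. With probability at least $1-\beta$, then, \eqref{eq:good} holds for every batch. Assume that it does.

\emph{Progress.} Every update has $|f|\le1$ and $A_p(f)\ge\gamma$. For $f=c$ this is the guarantee of $\WL$. Otherwise \eqref{eq:good} gives $A_p(f)\ge\sum_v|b_v|-\eta>\eta$. Clipping cannot increase the distance to a label, so
\begin{equation}
\label{eq:step}
\E[(\ys-\Pi(p+\gamma f))^2]
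\le\E[(\ys-p)^2]-2\gamma A_p(f)+\gamma^2
\le\E[(\ys-p)^2]-\gamma^2 .
\end{equation}
The squared loss lies in $[0,1]$, so the values $\gamma^2$ sum to at most $1$ over the run. Hence there are at most $1/\min(\sigma,\eta)^2$ updates, which is at most $16/\sigma^2$ because $\sigma\le\alpha$. Since $K\eta^2>1$, fewer than $K$ batches lead to an update, and the algorithm returns without aborting. Every call to $\WL$ but the last is followed by an update. This proves (2) and (3).

\emph{Rounding.} In the last iteration, $A_p(c)\le\rho$ for all $c\in\mC$, and \eqref{eq:good} gives $A_p(s\circ q)\le3\eta$ for all $s$. Both bounds are at most $\alpha-\delta$. Since $|p-q|\le\delta$, every test $f$ with $|f|\le1$ has $A_q(f)\le A_p(f)+\delta$. Thus $A_q(c)\le\alpha$ for all $c\in\mC$, which is multiaccuracy because $\mC=-\mC$. Likewise $A_q(s\circ q)\le\alpha$ for all $s$, which is calibration by \eqref{eq:ece}. As $q$ takes values in $V$, this proves (1).
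\end{proof}

Combining the two halves gives the learning guarantee.

\begin{corollary}
With probability at least $1-\beta$, the predictor $q$ of Theorem~\ref{thm:alg} is loss OI, and hence an omnipredictor, with each of the following parameters:
\begin{enumerate}
\item $(\{\ell_g\},\Lin(\mC,B),(\|k_g\|_\infty+B)\alpha)$, for all $g'\in\mT$ and $B\ge0$;
\item $(\mL,\mH,2\alpha)$, whenever $\|\partial\ell\|_\infty\le1$ and $\partial\ell\circ h\in\mC$ for all $\ell\in\mL$ and $h\in\mH$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:oi} and~\ref{thm:glm} to $q$, and bound the calibration terms by \eqref{eq:ece}.
\end{proof}

\subsection{Complexity Comparison}

The predictor is stored as its list of updates, each of which is a weak hypothesis or a table of $|V|$ signs. Evaluating it takes one pass through the list, since each table is indexed by the rounding of the value computed so far. A batch costs $n$ such evaluations and $O(n)$ further arithmetic operations. Apart from the examples given to $\WL$, the algorithm uses at most
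\[
Kn=O\!\left(\frac{1/\delta+\log(1/\beta)}{\alpha^4}\right)
\]
examples. The table compares the two proofs for $\delta=\alpha^2/32$ and constant $\beta$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.25\textwidth}p{0.40\textwidth}p{0.24\textwidth}}
\hline
 & \cite[Section 7]{lossOI} & Theorem~\ref{thm:alg}\\
\hline
Predictors analyzed & Current, rounded, exactly recalibrated, empirically recalibrated & Current, rounded\\
Gradient step & Lemma 7.6 & Equation~\eqref{eq:step}\\
Gain from recalibration & Lemma 7.3 & Not needed\\
Errors in the potential & Lemma 7.2 and Corollary 7.5 & Not needed\\
Sampling & Lemma 7.4: two estimators, light and heavy buckets, three tail bounds & Equation~\eqref{eq:good}\\
Calibration rounds & $O(\alpha^{-2})$ & $O(\alpha^{-2})$\\
Calls to $\WL$ & $O(\sigma^{-2})$ & $O(\sigma^{-2})$\\
Examples outside $\WL$ & $\tilde O(\alpha^{-10})$ & $O(\alpha^{-6})$\\
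\hline
\end{tabular}
\end{center}

If $\rho\le3\alpha/4$, one may take $\delta=\alpha/4$, and the last entry becomes $O(\alpha^{-5})$. If $\sigma\le\alpha/4$, the number of calls is at most $1+1/\sigma^2$, the same bound that \eqref{eq:step} gives for multiaccuracy alone.

\end{document}
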